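# On the existence of a weakly polynomial pivot sequence violating only a small fraction of the constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukuda and Terlaky proved that an optimal basis of a linear program can be reached by linearly many admissible pivots. Their result gives no control over the number of infeasible variables along the way. If no infeasible variable is allowed, one meets the diameter problem for polyhedra, where the polynomial Hirsch conjecture has recently been reported false.

We show that any fixed positive fraction of infeasible variables is enough for a bound polynomial in the input size. Consider a system with $N$ nonnegative variables, slacks included, and let $0<\varepsilon<1$. Any two feasible bases are joined by $(N\log 2\kappa)^{O(\log(2/\varepsilon))}$ pivots such that every basic solution on the way has at most $\varepsilon N$ negative components. Here $\kappa$ is the largest ratio between two positive values of one variable at vertices. For rational data, $\log\kappa$ is polynomial in the input size. The constraints are not perturbed, and neither nondegeneracy nor boundedness is assumed. The bound is not strongly polynomial, and the pivots need not be admissible or monotone for a given objective.

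## 1 Introduction

Consider the linear programming (LP) problem

$$\max c^Tx\quad\text{subject to}\quad Ax\le b,\quad x\ge 0, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $m,n\ge1$. After slacks are added there are $N=m+n$ nonnegative variables. How short a pivot sequence to an optimal basis can be depends on what is required of the intermediate bases.

At one extreme, feasibility is ignored. Extending work of Fukuda, Lüthi and Namiki [6], Fukuda and Terlaky [7] showed that $N$ pivots suffice, even under the sign restrictions that define admissible pivots. Their construction starts from an optimal pair of solutions, which can now be computed in strongly polynomial time [15, 12].

At the other extreme, every basis must be feasible. Kalai and Kleitman [8] proved a quasi-polynomial bound on the diameter of polyhedra, later refined by Todd [18]. There are also bounds polynomial in the largest subdeterminant [3], or in the ratio of the largest to the smallest positive component of the vertices [10]. Both quantities can be exponential in the input size. A recent counterexample [16], as reported in [2], excludes a bound polynomial in $m$ and $n$ alone.

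Fukuda and Terlaky drew attention to the contrast between these two situations. It leads to the following question.

> (\*) How many constraints must a short pivot sequence violate at one time? Is there a sequence of polynomial length along which, say, 99% of the constraints hold at every basis?

Two other relaxations of feasibility have been studied. Circuit walks stay feasible but leave the set of basic solutions, and Natura [14] proved that they can be chosen of strongly polynomial length. Perturbation analyses of the simplex method [17, 9, 1] give polynomial sequences of bases that are feasible for modified data. They do not limit the number of original constraints violated by the corresponding original basic solutions. We know of no published bound for (\*) better than the diameter bounds.

We answer (\*) positively, with length measured against the input size. Logarithms are to base 2.

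**Theorem 1.1** *Let $0<\varepsilon<1$, and let $\kappa$ be the largest ratio between two positive values taken by one variable at basic feasible solutions. Put*

$$k=\lceil\log(1/\varepsilon)\rceil,\qquad \Gamma=2N(\lceil\log\kappa\rceil+1)+2 .$$

*Any two feasible bases are joined by a sequence of at most $\Gamma^{6k+15}$ pivots in which every basic solution has at most $\varepsilon N$ negative components.*

The same holds when the constraints are counted with arbitrary weights (Theorem 3.3). The initial basis may also be infeasible. For rational data and fixed $\varepsilon$, a basis with $s$ negative variables can be joined to any optimal basis by polynomially many pivots, with never more than $s+\varepsilon N$ negative variables (Corollary 3.4).

A pivot here is any exchange of one basic and one nonbasic variable on a nonzero entry of the dictionary. We do not obtain the admissibility proved in [7]. We bound the number of infeasibilities instead.

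It is tempting to derive the theorem by stopping the Kalai–Kleitman recursion after $k$ halvings of the set of constraints, and finishing with arbitrary pivots. This fails. The discarded constraints are known to hold only while the remaining ones do, so a single infeasible pivot may violate all of them.

We therefore discard a constraint only when it holds with a margin. Accordingly, the two balls in the argument of [8] no longer meet a common facet. They only come close to a common hyperplane, which may miss the polyhedron. In that event we halve the margin of this constraint and continue. The argument needs short sequences that leave the polyhedron only by very small detours between true vertices. These are constructed first.

Several ingredients are borrowed. The ball-growing argument is that of [8]. Parametric paths with random objectives are standard in the shadow-vertex literature [9, 5]. We also use bases of maximum volume [11] and Minty's parametrization of a monotone relation [13]. The doubling of individual weights resembles the rescaling of [4].

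Section 1.1 contains the definitions. Section 2 constructs the small detours, and Section 3 proves the main result. Section 4 discusses what remains open.

### 1.1 Flats, moves and chains

Let $E$ be the index set of the $N$ variables. The equations of (1), with slacks, define an $n$-dimensional affine subspace $L\subseteq\mathbb R^E$. Nothing else about $L$ will be used. The feasible region is $P=\{x\in L: x\ge0\}$.

A *flat* is a nonempty set of the form $\{x\in L:x_h=0\text{ for all }h\in I\}$, where $I\subseteq E$. The flats of dimension zero are the *basic solutions*, and those of dimension one are called *lines*. A *vertex* is a basic solution in $P$. The affine hull of a nonempty face of $P$ is a flat.

A set of coordinates is *independent* on a flat if the corresponding linear functionals are independent on its direction space. The nonbases are the independent $n$-sets on $L$.

A *move* passes from one basic solution to another on a common line. Moves are converted to pivots as follows.

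- Two nonbases with the same basic solution $x$ are joined by at most $n$ pivots that leave $x$ unchanged. This is the exchange property for the coordinates vanishing at $x$.
- A move from $x$ to $x'$ can be made from any nonbasis of $x$ by at most $n$ pivots, visiting only $x$ and $x'$. Take $n-1$ independent coordinates vanishing on the line, and complete them by an element of the current nonbasis. This nonbasis of $x$ is reached in at most $n-1$ pivots. One more pivot leads to $x'$.

Let $\Delta_h$ and $\delta_h$ be the largest and smallest positive values of $x_h$ at vertices. If there is no such value, put $\Delta_h=\delta_h=1$. Thus $\kappa=\max_h\Delta_h/\delta_h$.

A *scale* is a vector $\theta\in\mathbb R^E$ with $\theta_h\ge1/\Delta_h$ for all $h$. For a vertex $v$, the set of *nearly tight* coordinates is

$$Z_\theta(v)=\{h\in E:\theta_hv_h<1\}.$$

A *link* between vertices $v$ and $v'$ is a sequence of at most $2n$ moves from $v$ to $v'$. It is *$\theta$-safe* if every basic solution $x$ on it satisfies

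$$x_h<0\ \Longrightarrow\ h\in Z_\theta(v)\cap Z_\theta(v').$$

A bounded edge of $P$ is a $\theta$-safe link for every $\theta$.

A *chain* of length $r$ is a sequence of vertices $v_0,\dots,v_r$, called its *stations*, with a link between each two consecutive ones. It is $\theta$-safe if all its links are. Its *$\theta$-height* is $\max_j\theta^Tv_j$. It lies *in* a flat $F$ if all its basic solutions do. These properties are unaffected by reversal. If $\theta'\ge\theta$, then a $\theta'$-safe chain is $\theta$-safe, and its $\theta$-height is at most its $\theta'$-height.

## 2 Chains with small detours

In this section we control which variables may become negative, without yet counting them.

**Problem 2.1** *Let two vertices and a scale $\theta$ be given. Join the vertices by a short $\theta$-safe chain whose height exceeds that of its ends by at most one.*

### 2.1 Crossing a cap

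A *cap* is the part of a face of $P$ lying in a halfspace. A small cap may contain exponentially many vertices, but any two are joined by a link staying close to the cap.

**Lemma 2.2** *Let $F$ be a flat and $\varphi$ an affine function. Suppose that $Q=\{x\in P\cap F:\varphi(x)\le0\}$ is bounded and contains vertices $v,v'$ of $P$. Put $w_h=\max_Qx_h-\min_Qx_h$. Then there is a link in $F$ between $v$ and $v'$ whose basic solutions $x$ satisfy*

$$|x_h-y_h|\le 2N^2w_h\qquad\text{for all }y\in Q,\ h\in E .$$

**Proof.** Let $G$ be the affine hull of $Q$, and let $d=\dim G$. We may assume $d\ge1$. If $\varphi$ is negative somewhere on $P\cap F$, then $G$ is the affine hull of the face $P\cap F$. Otherwise $Q$ is itself a face, and we replace $\varphi$ by the constant $-1$. In both cases $G\subseteq F$ is a flat,

$$Q=\{x\in P\cap G:\varphi(x)\le0\},\qquad D:=-\min_Q\varphi>0 .$$

Let $I=\{h:w_h>0,\ \min_Qx_h=0\}$. This set is nonempty, because some coordinate vanishing at $v$ is nonconstant on $G$. We have

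$$Q=\{x\in G:x_I\ge0,\ \varphi(x)\le0\}. \tag{2}$$

Indeed, suppose a point $x$ of the right-hand side lies outside $Q$. A segment from $Q$ to $x$ leaves $Q$ at a zero of some coordinate $h$ with $x_h<0$. Then $h\in I$, a contradiction.

We first show that every direction $u$ of $G$ satisfies

$$|u_h|\le w_h\ \text{ for all }h\in I\quad\Longrightarrow\quad|u_h|\le Nw_h\ \text{ for all }h\in E. \tag{3}$$

Let $y^0$ minimize $\varphi$ on $Q$. By (2) it also minimizes $\varphi$ on $\{x\in G:x_I\ge0\}$. LP duality gives $\lambda\ge0$ such that

$$\varphi(x)+D=\sum_{h\in I}\lambda_hx_h\qquad(x\in G).$$

For $h\in I$ choose $y^h\in Q$ with $y^h_h=w_h$. Evaluating the identity at $y^h$ gives $\lambda_hw_h\le D$. The point

$$\bar y=\tfrac12y^0+\frac1{2|I|}\sum_{h\in I}y^h$$

has $\varphi(\bar y)\le-D/2$ and $\bar y_h\ge w_h/(2N)$ for $h\in I$. Under the hypothesis of (3), both points $\bar y\pm u/(2N)$ therefore lie in $Q$, by (2). Their difference is $u/N$, which proves (3).

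By (3), the functionals $u\mapsto u_h/w_h$, $h\in I$, have rank $d$ on the direction space of $G$. Choose $d$ of them, indexed by $J$, whose determinant has maximum absolute value. By Cramer's rule, each of the others is a combination of these with coefficients in $[-1,1]$. Let $x^J$ be the basic solution in $G$ that vanishes on $J$, and put

$$\Phi(x)=\sum_{j\in J}|x_j|/w_j .$$

Note that $\Phi\le d$ on $Q$.

Let $x\ne x^J$ be a basic solution in $G$, and let $J_0=\{j\in J:x_j=0\}$. Extend $J_0$ to $d$ coordinates that vanish at $x$ and are independent on $G$. Omitting one of the added coordinates defines a line in $G$ through $x$ on which $J_0$ vanishes. Some coordinate in $J$ is nonconstant on this line, and $\Phi$ attains its minimum on the line at a zero of such a coordinate. Moving there enlarges $J_0$ and does not increase $\Phi$.

Thus each of $v,v'$ is joined to $x^J$ by at most $d\le n$ moves, with $\Phi\le d$ throughout. For a basic solution $x$ on the resulting link and any $y\in Q$, we have $\Phi(x-y)\le2d$. Hence $|x_h-y_h|\le2dw_h$ for $h\in I$, and (3) completes the proof. ∎

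### 2.2 Covering a parametric path by caps

We change a positive objective one coefficient at a time. The optimal vertex may change exponentially often. After a random perturbation of the objective, however, its path is covered by few small caps and few edges. Only these auxiliary objectives are perturbed.

Fix a flat $F$, a positive vector $\eta\in\mathbb R^E$, an index $i\in E$ and a number $\Lambda\ge1$. Suppose that some $p\in P\cap F$ has $p_i=0$ and $\eta^Tp\le\Lambda$. Put $M=\Lambda+2$, and use the scaled coordinates $z_h=\eta_hx_h$. For $\gamma\in[0,1/\Lambda]^E$ and $t\in[1,4]$ define

$$f_{\gamma,t}(z)=tz_i+\sum_{h\ne i}(1+\gamma_h)z_h . \tag{4}$$

Its minimum on $P\cap F$ is at most $\Lambda+1$.

Let $0<\xi\le\rho\le1$. Call $\gamma$ *bad* if there are $t\in[1,4]$, an index $j\ne i$, and points $z,z'$ of $P\cap F$ such that

- the values of $f_{\gamma,t}$ at $z$ and $z'$ are within $\xi^2$ of the minimum, and
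- $|z'_i-z_i|\le\xi$ and $z'_j-z_j\ge\rho$.

The set of bad vectors is semialgebraic, hence measurable.

**Lemma 2.3** *A uniformly random $\gamma\in[0,1/\Lambda]^E$ is bad with probability at most $54NM^3\xi/\rho^2$.*

**Proof.** Fix $j\ne i$ and all components of $\gamma$ except $\gamma_j$. For each value of $\gamma_j$ that is bad with this index $j$, choose a witness $(t,z,z')$ and attach the label

$$\Bigl(\bigl\lfloor(z_i-t)/\xi\bigr\rfloor,\ \bigl\lfloor2z_j/\rho\bigr\rfloor\Bigr).$$

All coefficients in (4) are at least one, so all coordinates of $z$ lie in $[0,M]$. Since $M\ge3$, there are at most $(3M/\xi)(3M/\rho)$ labels.

Suppose that $\gamma_j>\tilde\gamma_j$ have the same label, with witnesses $(t,z,z')$ and $(\tilde t,\tilde z,\tilde z')$. Near-optimality gives

$$f_{\gamma,t}(z')\le f_{\gamma,t}(\tilde z)+\xi^2,\qquad f_{\tilde\gamma,\tilde t}(\tilde z)\le f_{\tilde\gamma,\tilde t}(z')+\xi^2 .$$

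Adding these inequalities, we obtain

$$(t-\tilde t)(z'_i-\tilde z_i)+(\gamma_j-\tilde\gamma_j)(z'_j-\tilde z_j)\le2\xi^2 .$$

Equality of the first labels gives $z'_i-\tilde z_i=(t-\tilde t)+e$ with $|e|\le2\xi$. The first product is therefore at least $-e^2/4\ge-\xi^2$. Equality of the second labels gives $z'_j-\tilde z_j\ge\rho/2$. It follows that $\gamma_j-\tilde\gamma_j\le6\xi^2/\rho$.

The bad values of $\gamma_j$ are thus covered by intervals of total length at most $54M^2\xi/\rho^2$. The density of $\gamma_j$ is $\Lambda\le M$, and there are fewer than $N$ choices of $j$. ∎

We can now solve Problem 2.1. For $\Lambda\ge1$ define

$$T(\Lambda)=10^4N^7H^2M^4,\qquad\text{where }M=\Lambda+2,\quad H=\lceil\log(\kappa M)\rceil .$$

**Theorem 2.4** *Let $p,q$ be vertices in a flat $F$. Let $\theta$ be a scale, and let $\Lambda\ge\max\{1,\theta^Tp,\theta^Tq\}$. Then there is a $\theta$-safe chain in $F$ from $p$ to $q$, of $\theta$-height at most $\Lambda+1$ and length at most $T(\Lambda)$.*

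**Proof.** All minimizations are over $P\cap F$. Their sets of minimizers are bounded, because the objectives have positive coefficients. Put

$$\rho=\frac1{2N^2},\qquad \xi=\frac{\rho^2}{200N^2HM^3}.$$

*The objectives.* Starting with $\eta=\theta$, double one component at a time until each $\eta_h$ with $p_h=0$ has been doubled $H$ times. Throughout, $\eta\ge\theta$ and $\eta^Tp\le\Lambda$. To each vector $\eta$ in this sequence associate

$$g_\eta(x)=\sum_h(1+\gamma_h)\eta_hx_h .$$

For the last vector, $p$ is the unique minimizer. Indeed, any other vertex $v$ has $v_h>0$ for some $h$ with $p_h=0$, and so

$$g_\eta(v)\ge2^H\delta_h/\Delta_h\ge M>\Lambda+1\ge g_\eta(p).$$

Construct the corresponding sequence for $q$, with the same $\gamma$. Both sequences start at $g_\theta$, and together they contain at most $2NH$ doublings. Doubling $\eta_i$ amounts to letting $t$ run from $1+\gamma_i$ to $2+2\gamma_i$ in (4).

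*The choice of $\gamma$.* We require three properties.

1. The vector $\gamma$ is not bad for any of the doublings.
2. Every $g_\eta$ in the two sequences has a unique minimizer.
3. During a doubling of $\eta_i$, the optimal face never has a direction $u\ne0$ with $u_i=0$.

By Lemma 2.3, the first fails with probability at most $108/200$. For the third, fix one such direction $u$ for each face that has one. Optimality of that face forces $\sum_{h\ne i}(1+\gamma_h)\eta_hu_h=0$. This nontrivial equation in $\gamma$ does not involve $t$, so the third property fails with probability zero. The second also fails only on finitely many hyperplanes. Fix a $\gamma$ with all three properties.

*One doubling.* Write $f_t=f_{\gamma,t}$. By property 3, every optimal face is a vertex, or an edge on which $z_i$ is nonconstant. The optimal value is concave and piecewise linear in $t$. Its pieces therefore correspond to vertices $v_0,\dots,v_r$ such that consecutive ones are adjacent and $z_i(v_0)>\dots>z_i(v_r)$. Choose $t_0<\dots<t_r$ so that $v_j$ is the unique minimizer of $f_{t_j}$. By property 2, $v_0$ and $v_r$ are the minimizers before and after the doubling. Moreover,

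$$\theta^Tv_j\le f_{t_j}(v_j)\le\Lambda+1 .$$

Divide this sequence into maximal blocks on which both $\lfloor t_j/\xi\rfloor$ and $\lfloor z_i(v_j)/\xi\rfloor$ are constant. Both quantities are monotone, so there are at most $(M+3)/\xi+2\le3M/\xi$ blocks. We keep the edges between consecutive blocks and replace each block by one link.

Consider a block with distinct first and last vertices $v,v'$ and parameters $t<t'$. There is $t^*\in(t,t')$ with $f_{t^*}(v)=f_{t^*}(v')$. Let

$$Q=\{x\in P\cap F:f_{t^*}(x)\le f_{t^*}(v)\}.$$

For $x\in Q$, compare this inequality with $f_t(x)\ge f_t(v)$ and with $f_{t'}(x)\ge f_{t'}(v')$. We obtain

$$z_i(v')\le z_i(x)\le z_i(v).$$

Thus $z_i$ varies by less than $\xi$ on $Q$. Also

$$f_{t^*}(x)=f_t(x)+(t^*-t)z_i(x)\ge f_{t^*}(v)-(t^*-t)\bigl(z_i(v)-z_i(x)\bigr)\ge f_{t^*}(v)-\xi^2 .$$

Since $Q$ contains the minimizers of $f_{t^*}$, all its points are within $\xi^2$ of the minimum. By property 1, every scaled coordinate varies by at most $\rho$ on $Q$.

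Lemma 2.2 now gives a link between $v$ and $v'$ on which $x_h$ differs from both $v_h$ and $v'_h$ by at most $2N^2\rho/\eta_h\le1/\theta_h$. If $x_h<0$, then $\theta_hv_h<1$ and $\theta_hv'_h<1$. The link is therefore $\theta$-safe.

*The length.* Each doubling contributes at most $6M/\xi$ links. Joining the two sequences at the minimizer of $g_\theta$ gives a chain of length at most $12NHM/\xi=9600N^7H^2M^4$. ∎

**Remark 2.5** Theorem 2.4 alone does not bound the number of negative variables, since almost all coordinates may be nearly tight at a station. The next section uses only two features of it: the safety of the links, and the additive increase of the height.

## 3 Sequences with few infeasible variables

Give the variables weights $\mu_h\ge0$ of total at most one, and write $\mu(S)=\sum_{h\in S}\mu_h$. Fix $0<\varepsilon<1$.

**Problem 3.1** *Let two feasible bases be given. Join them by a short pivot sequence in which the negative variables of each basic solution have total weight at most $\varepsilon$.*

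For $S\subseteq E$, call a chain *$S$-light* if each of its basic solutions $x$ satisfies

$$\mu(\{h\in S:x_h<0\})\le\varepsilon .$$

With $k$ and $\Gamma$ as in Theorem 1.1, put

$$K=N(\lceil\log\kappa\rceil+1),\qquad \Lambda^*=N+\Gamma^k,\qquad T^*=T(\Lambda^*).$$

Thus $\Gamma=2K+2$. We prove the following statement by induction on $r=0,\dots,k$.

> **(C$_r$)** Let $p,q$ be vertices in a flat $F$, and let $\theta$ be a scale. Suppose that $\Lambda\ge\max\{1,\theta^Tp,\theta^Tq\}$ and $\Lambda+\Gamma^r\le\Lambda^*$. If $\mu(S)\le2^r\varepsilon$, then there is a $\theta$-safe, $S$-light chain in $F$ from $p$ to $q$, of $\theta$-height at most $\Lambda+\Gamma^r$ and length at most $\Gamma^rT^*$.

Statement (C$_0$) follows from Theorem 2.4, because every chain is $S$-light when $\mu(S)\le\varepsilon$. Assuming (C$_{r-1}$), the following procedure builds the chain for (C$_r$) from both ends. The set $S$ stays fixed while $F,p,q,\theta,\Lambda$ are updated.

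**Chain Construction**

**Initialization**

Take $F,p,q,\theta,\Lambda,S$ as in (C$_r$).

**Set-up**

Call a chain *good* if it

- lies in $F$ and is $\theta$-safe and $S$-light,
- has $\theta$-height at most $\Lambda+\Gamma^{r-1}$, and
- has length at most $\Gamma^{r-1}T^*$.

Let $S_F$ consist of those $h\in S$ for which $x_h$ is not identically zero on $F$. Define

$$R(p)=\{h\in S_F:\ h\in Z_\theta(v)\text{ for some vertex }v\text{ joined to }p\text{ by a good chain}\},$$

and define $R(q)$ likewise. Chains of length zero are included.

If $R(p)$ or $R(q)$ has weight at most $2^{r-1}\varepsilon$, go to **Connect**. Otherwise go to **Advance**.

**Connect**

By symmetry, suppose $\mu(R(p))\le2^{r-1}\varepsilon$. Apply (C$_{r-1}$) with the set $R(p)$. This gives a chain from $p$ to $q$ that is $R(p)$-light and has all the properties of a good chain, except possibly $S$-lightness.

It is in fact $S$-light. Suppose that its initial part up to a station $v$ is good, and let $x$ be a basic solution on the next link. If $h\in S$ and $x_h<0$, then $h\in S_F$ because $x\in F$, and $h\in Z_\theta(v)$ because the link is safe. Hence $h\in R(p)$. These indices therefore have weight at most $\varepsilon$, and the initial part up to the next station is good as well.

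Record the chain and **stop**.

**Advance**

Both $R(p)$ and $R(q)$ have weight greater than $\mu(S)/2$, so they share an index $h$. Record good chains from $p$ to a vertex $p'$ and from $q$ to a vertex $q'$ such that

$$\theta_hp'_h<1,\qquad\theta_hq'_h<1 . \tag{5}$$

There are two cases.

- If $\theta_h\delta_h<1$, double $\theta_h$.
- If $\theta_h\delta_h\ge1$, then (5) gives $p'_h=q'_h=0$. Replace $F$ by $\{x\in F:x_h=0\}$.

Set $p:=p'$, $q:=q'$ and $\Lambda:=\Lambda+\Gamma^{r-1}+1$. Return to **Set-up**.

*Observe:* By (5), doubling $\theta_h$ raises $\theta^Tp'$ and $\theta^Tq'$ by less than one. So the new vertices lie in the new flat and again satisfy $\theta^Tp,\theta^Tq\le\Lambda$.

**Lemma 3.2** *Statement (C$_r$) holds for $r=0,\dots,k$.*

**Proof.** It remains to analyze the procedure for $r\ge1$. Initially $\theta_h\delta_h\ge1/\kappa$. Hence each $\theta_h$ is doubled at most $\lceil\log\kappa\rceil$ times. Each index causes at most one replacement of $F$, after which it is outside $S_F$. Thus **Advance** is executed at most $K$ times.

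Let $\Lambda_0$ be the initial value of $\Lambda$. At every visit to **Set-up**,

$$\Lambda+\Gamma^{r-1}\le\Lambda_0+(K+1)(\Gamma^{r-1}+1)\le\Lambda_0+\Gamma^r\le\Lambda^* . \tag{6}$$

This justifies the use of (C$_{r-1}$) in **Connect**.

At most $2K+1<\Gamma$ chains are recorded. With those on the side of $q$ reversed, they form an $S$-light chain between the original vertices, of length at most $\Gamma^rT^*$. The flat only shrinks and the scale only grows. Hence this chain lies in the original flat and is safe for the original scale. By (6), its height for that scale is at most $\Lambda_0+\Gamma^r$. ∎

We now obtain the main result. Theorem 1.1 is the case $\mu_h=1/N$.

**Theorem 3.3** *Let $\mu\ge0$ have total weight at most one, and let $\varepsilon,k,\Gamma$ be as in Theorem 1.1. Any two feasible bases are joined by at most $\Gamma^{6k+15}$ pivots such that every basic solution $x$ on the way satisfies $\mu(\{h:x_h<0\})\le\varepsilon$.*

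**Proof.** Let $p,q$ be the vertices of the two bases. Apply (C$_k$) with $F=L$, $S=E$, $\theta_h=1/\Delta_h$ and $\Lambda=N$. We obtain an $E$-light chain of length at most $\Gamma^kT^*$.

Each link takes at most $2n^2$ pivots. At most $n$ further pivots reach the prescribed basis of $q$. The total is at most $3N^2\Gamma^kT^*$.

In the formula for $T^*$ we have $M=N+2+\Gamma^k\le2\Gamma^k$ and

$$H\le\lceil\log\kappa\rceil+2+k\log\Gamma\le k\Gamma .$$

Using $N\le\Gamma/2$, $k^2\le\Gamma^k$ and $\Gamma\ge6$, we conclude that

$$3N^2\Gamma^kT^*\le3\cdot10^4\,(\Gamma/2)^9\cdot\Gamma^{k}\cdot\Gamma^{k+2}\cdot16\,\Gamma^{4k}\le10^3\,\Gamma^{6k+11}\le\Gamma^{6k+15}.\qquad∎$$

As in [7], the initial basis can be arbitrary.

**Corollary 3.4** *Fix $0<\varepsilon<1$. Suppose that (1) has rational data and an optimal solution. Then any basis with $s$ negative variables is joined to any optimal basis by a pivot sequence of length polynomial in the input size, in which every basic solution has at most $s+\varepsilon N$ negative components.*

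**Proof.** Scale the inequalities to make the data integral. Let $U$ be the largest absolute value of an $m\times m$ minor of $[A\ I\ b]$. By Hadamard's inequality, $\log U$ is polynomial in the input size. By Cramer's rule, every nonzero component of a basic solution has absolute value between $1/U$ and $U$. Thus $\kappa\le U^2$, also after reversing the signs of any variables.

Let $x$ be the current basic solution, and suppose that $V=\{h:x_h<0\}$ is nonempty. Then $x$ is a vertex of

$$P_V=\{y\in L:y_V\le0,\ y_{E\setminus V}\ge0\}.$$

Follow a segment from $x$ towards a point of $P$ until some coordinate $h\in V$ first vanishes. The point reached lies in $P_V$. Hence the face $y_h=0$ of $P_V$ is nonempty, and it has a vertex $x'$. The negative components of $x'$ form a proper subset of $V$.

Reversing the signs of the variables in $V$ changes neither the bases nor the pivots. Theorem 1.1, applied to $P_V$, therefore leads from the current basis to a basis of $x'$ with at most $|V|+\varepsilon N$ negative variables throughout. After at most $s$ such stages the basis is feasible. One more application reaches the prescribed optimal basis. ∎

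**Remark 3.5** Applied to the dual problem, the same results bound the number of dual infeasibilities.

**Remark 3.6** Replacing $\varepsilon N$ by $N^\alpha$, for any fixed $0<\alpha<1$, would give a diameter bound polynomial in $N$ and $\log\kappa$. To see this, repeat each coordinate of $L$ exactly $r$ times, where $r=\lceil N^{\alpha/(1-\alpha)}\rceil+1$. This leaves $\kappa$ unchanged. Every infeasible basic solution now has at least $r>(rN)^\alpha$ negative components. A sequence obeying the stronger restriction thus stays feasible and follows edges of $P$.

## 4 Summary

Any two feasible bases are joined by a pivot sequence that violates at most a prescribed fraction of the constraints at each basis. For every fixed positive fraction, its length is polynomial in $N$ and $\log\kappa$, and hence in the size of rational input. No nondegeneracy assumption is needed.

The result has three limitations. It is an existence theorem, and we make no claim about a practical pivot rule. The exponent grows like $\log(1/\varepsilon)$, so we obtain no new bound on the ordinary diameter. Finally, the construction ignores the objective of (1), and its length depends on the numerical data.

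The dependence on the data enters through the number of times a component of the scale can be doubled. We do not know whether it is necessary.

**Open Problem 4.1** *For fixed $\varepsilon>0$, can the bound in Theorem 1.1 be replaced by a polynomial in $N$ alone?*

Our chains are grown from both ends, and half of their pieces are traversed backwards. Obtaining the sign restrictions of [7] at the same time appears to require a further idea.

**Open Problem 4.2** *For fixed $\varepsilon>0$ and a rational LP with an optimal solution, is there a sequence of admissible pivots, of length polynomial in the input size, from any feasible basis to some optimal basis, with at most $\varepsilon N$ negative variables throughout?*

## References

[1] E. Bach, A.E. Black, S. Huiberts, and S. Kafer. Beyond smoothed analysis: Analyzing the simplex method by the book. arXiv:2510.21613, 2025.

[2] J. Baligács, Y. Disser, and N. Mosis. Finding the sink of an acyclic unique sink orientation takes superpolynomial time. arXiv:2612.37748, 2026.

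[3] N. Bonifas, M. Di Summa, F. Eisenbrand, N. Hähnle, and M. Niemeier. On sub-determinants and the diameter of polyhedra. *Discrete & Computational Geometry*, 52:102–115, 2014.

[4] S. Chubanov. A polynomial projection algorithm for linear feasibility problems. *Mathematical Programming*, 153:687–713, 2015.

[5] D. Dadush and N. Hähnle. On the shadow simplex method for curved polyhedra. *Discrete & Computational Geometry*, 56:882–909, 2016.

[6] K. Fukuda, H.-J. Lüthi, and M. Namiki. The existence of a short sequence of admissible pivots to an optimal basis in LP and LCP. *International Transactions in Operational Research*, 4:273–284, 1997.

[7] K. Fukuda and T. Terlaky. On the existence of a short admissible pivot sequence for feasibility and linear optimization problems. *Pure Mathematics and Applications*, 10:431–447, 1999.

[8] G. Kalai and D.J. Kleitman. A quasi-polynomial bound for the diameter of graphs of polyhedra. *Bulletin of the American Mathematical Society*, 26:315–316, 1992.

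[9] J.A. Kelner and D.A. Spielman. A randomized polynomial-time simplex algorithm for linear programming. In *Proceedings of the 38th ACM Symposium on Theory of Computing*, pages 51–60, 2006.

[10] T. Kitahara and S. Mizuno. A bound for the number of different basic solutions generated by the simplex method. *Mathematical Programming*, 137:579–586, 2013.

[11] D.E. Knuth. Semi-optimal bases for linear dependencies. *Linear and Multilinear Algebra*, 17:1–4, 1985.

[12] Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

[13] G.J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

[14] B. Natura. Circuit diameter of polyhedra is strongly polynomial. arXiv:2602.06958, 2026.

[15] OpenAI. Preprint giving a strongly polynomial algorithm for linear programming, 2026. Cited after [2, 12].

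[16] OpenAI. Preprint disproving the polynomial Hirsch conjecture, 2026. Cited after [2].

[17] D.A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51:385–463, 2004.

[18] M.J. Todd. An improved Kalai–Kleitman bound for the diameter of a polyhedron. *SIAM Journal on Discrete Mathematics*, 28:1944–1947, 2014.
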